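# Tight Bounds on the Number of Potential Winners in Multi-Unit Auctions with Bounded or Random Bid Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**: Bassamboo, Gupta and Juneja showed that in an open-cry auction of $N$ identical units with all-or-nothing bids and a consistent winner determination rule, at most $N$ of the bids received can still win. We sharpen this for consistent rules whose outcome does not depend on unsold units, a class containing the greedy and knapsack rules. If no bid received asks for more than $\Delta\le N$ units, then at most $48\Delta\ln(5\min\{\Delta,N/\Delta\})$ of the currently losing bids can still win. This is optimal up to a constant factor for all $2\le\Delta\le N$. We also show that a single set of $O(N)$ bids contains the potential winners of every rule, consistent or not, whose outcomes are undominated in a given ranking of the bids. If the sizes of the ranked bids are independent and uniform on $\{1,\dots,\Delta\}$, this set has expected size at most $(1+o(1))(2N/\Delta+\pi^{-2}\ln^3\Delta)$ as $\Delta\to\infty$. With at least $N$ bids and suitable prices, the knapsack rule attains this bound.

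## 1. INTRODUCTION

In an open-cry auction with all-or-nothing bids, a losing bid may win later, because a new bid can leave a gap that it happens to fill. The auctioneer must therefore keep some losing bids waiting, and their owners remain committed to them. This paper asks how many such bids there can be.

Bassamboo, Gupta and Juneja (2001), henceforth BGJ, proved that under two consistency assumptions at most $N$ bids are potential winners, where $N$ is the supply. For rules that merely respect a ranking among bids of equal size, they gave the bound $N(1+\ln N)$. For the greedy rule and random bid sizes of order $N^\alpha$, they found the expected number to be $\Theta(N^{1-\alpha})+O(\log N)$. Adomavicius and Gupta (2005) and Adomavicius, Gupta and Yang (2019) use the related notion of live bids to give feedback to bidders.

The closest further results concern the knapsack problem with item sizes at most $\Delta$. Some optimal solution differs from the greedy prefix in $O(\Delta)$ items, which leaves $O(\Delta^2)$ candidate items outside the prefix (Eisenbrand and Weismantel 2020; Polak, Rohwedder and Węgrzycki 2021). Chen et al. (2024), Bringmann (2024) and Jin (2024) obtain finer proximity bounds through additive combinatorics. These bounds measure how far an optimal solution is from the prefix. We need the size of the *union* of the solutions over all supplies up to $N$, and our rules need not optimize anything. For random knapsack instances, Beier and Vöcking (2004) analyze the core of relevant items when the profits are random. In our average-case result only the sizes are random.

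We prove three results.

* For BGJ's rules, with the added assumption that unsold units do not affect the outcome, the number of waiting bids is $O(\Delta\log(2\min\{\Delta,N/\Delta\}))$ when bid sizes are at most $\Delta\le N$. This is always $O(N)$, and it is $O(\Delta\log\Delta)$ however large the supply is. The order is optimal for all $2\le\Delta\le N$, and the added assumption cannot be dropped.
* For rules whose outcomes are undominated in the ranking of the bids, consistency is unnecessary. One set of $O(N)$ bids serves all these rules at once, where BGJ's argument gives $O(N\log N)$.
* For independent, nearly uniform bid sizes, that set has expected size $O(N/\Delta+\log^3\Delta)$. In particular, for sizes uniform on $\{1,\dots,N\}$, the bound $N$ for the knapsack rule becomes $(1+o(1))\pi^{-2}\ln^3N$ in expectation, for any prices that agree with the ranking. The constant $\pi^{-2}$ is best possible.

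Section 2 describes the rules. Section 3 gives the worst-case bounds and Section 4 the expected ones. Section 5 discusses the assumptions, and Section 6 lists open questions. The longer proofs are in the Appendix.

## 2. OPEN-CRY AUCTIONS AND THEIR RULES

A bid $b$ asks for a positive integer quantity $Q(b)$ at a positive unit price $\mathrm{val}(b)$. For a set of bids $X$, let $Q(X)=\sum_{b\in X}Q(b)$. The *subset sums* of $X$ are the numbers $Q(X')$ with $X'\subseteq X$. A rule assigns to every finite set $Z$ of bids and every integer supply $c\ge0$ a winner set $W(Z,c)\subseteq Z$ with $Q(W(Z,c))\le c$.

Let $S$ be the set of bids received so far. A bid in $S$ is a *potential winner* if it belongs to $W(S\cup S^*,N)$ for some set $S^*$ of future bids. We never restrict the sizes of future bids. The *Refined Filter Structure* of BGJ is
$$G(S,N)=\bigcup_{c=0}^N W(S,c).$$

### 2.1 The greedy and knapsack rules

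Rank the bids by decreasing unit price, breaking ties in a fixed way. Of two distinct sets, the *lexicographically better* one is the one containing the highest-ranked bid on which they differ.

The *greedy rule* selects the lexicographically best set that fits in the supply. The *knapsack rule* selects a set that fits and has maximum revenue $\sum \mathrm{val}(b)Q(b)$, with ties broken lexicographically.

## 3. BOUNDING THE SET OF POTENTIAL WINNERS

We begin with an example. Let $N\ge6$ be a multiple of 3. Suppose the ranking lists $N/3$ bids for three units, then many bids for two units, then many bids for one unit. Suppose the seller sells as many units as possible and, subject to that, goes as little down the ranking as possible. The three-unit bids are the current winners. Whatever supply the future bids leave, it is filled using these, the first two two-unit bids and the first one-unit bid. So only three bids wait, regardless of $N$. We show that a similar statement holds for every set of bids of bounded size.

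The first two assumptions below are the consistency assumptions of BGJ (their Assumptions 2 and 3). Each assumption is required for all $Z$ and $c$.

**Assumption 1** *If $b\in Z\setminus W(Z,c)$, then $W(Z\setminus\{b\},c)=W(Z,c)$.*

**Assumption 2** *If $b\in W(Z,c)$, then $W(Z\setminus\{b\},c-Q(b))=W(Z,c)\setminus\{b\}$.*

Theorem 1 of BGJ states that under these two assumptions every potential winner lies in $G(S,N)$, and $|G(S,N)|\le N$. Our third assumption treats an unsold unit as Assumption 1 treats a losing bid.

**Assumption 3** *If $Q(W(Z,c))<c$, then $W(Z,c-1)=W(Z,c)$.*

We also consider an alternative to these three assumptions. Fix a strict ranking of all bids. A set $X$ *dominates* a set $Y\ne X$ if $Q(X)=Q(Y)$ and $Q(X\cap I)\ge Q(Y\cap I)$ for every initial segment $I$ of the ranking. Thus $X$ sells the same number of units to higher-ranked bids.

**Assumption 4** *No subset of $Z$ dominates $W(Z,c)$.*

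Call $A\subseteq S$ *undominated* if no subset of $S$ dominates it. Define the *Universal Filter Structure*
$$U(S,N)=\bigcup\{A\subseteq S: A\text{ is undominated and }Q(A)\le N\}.$$
It depends only on the ranking and the quantities.

Under Assumption 4, the set $W(S\cup S^*,c)\cap S$ is undominated. Otherwise, adding the winners from $S^*$ to a set dominating it would give a set dominating $W(S\cup S^*,c)$. Hence $U(S,N)$ contains all potential winners, and also $G(S,N)$, for every such rule.

The greedy and knapsack rules satisfy all four assumptions. Each selects the best feasible set in a total order on sets that is unaffected by adding a common bid, and this gives Assumptions 1–3. A dominating set is lexicographically better and, by summation by parts, earns at least as much revenue. This gives Assumption 4. For these two rules every bid in $G(S,N)$ is a potential winner: the arrival of $N-c$ very high one-unit bids makes the bids in $W(S,c)$ win.

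Let $I(S,N)$ be the longest initial segment of $S$ with total quantity at most $N$.

**Theorem 1** *Let $1\le\Delta\le N$ be integers and let $K=\min\{\Delta,N/\Delta\}$. Suppose that every bid in $S$ has quantity at most $\Delta$.*

*(a) If the rule satisfies Assumptions 1, 2 and 3, then*
$$|G(S,N)\setminus W(S,N)|\le48\,\Delta\ln(5K).$$

*(b) For every ranking,*
$$|U(S,N)\setminus I(S,N)|\le48\,\Delta\ln(5K).$$

*(c) For all $2\le\Delta\le N$ there is such a set $S$ for which the knapsack rule has $W(S,N)=I(S,N)$ and*
$$|G(S,N)\setminus W(S,N)|=\sum_{j=1}^{\lfloor N/\Delta\rfloor}\left\lfloor\frac{\Delta-1}{j}\right\rfloor\ge\frac16\,\Delta\ln(5K).$$

Part (c) shows that both upper bounds have the right order. Bids for more than $N$ units have no effect on $U(S,N)$, so part (b) with $\Delta=N$ gives $|U(S,N)|<79N$ for every $S$.

The proof uses four lemmas. Call two sets $A,B$ *exchange-free* if there are no nonempty $X\subseteq A\setminus B$ and $X'\subseteq B\setminus A$ with $Q(X)=Q(X')$. The first lemma is the standard pigeonhole argument behind knapsack proximity (see Polak et al. 2021).

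**Lemma 1** *Let $A,B$ be exchange-free, with all quantities at most a real number $x\ge1$. If $Q(A)\le Q(B)$, then $|A\setminus B|<x$. If $Q(A)\le Q(B)+x$, then $|A\setminus B|<2x$.*

**Proof**: Suppose $Q(A)\le Q(B)$, and order $A\setminus B$ and $B\setminus A$ arbitrarily. Let $0=s_0<\dots<s_m$ be the partial sums of $A\setminus B$. Let $t_i$ be the least partial sum of $B\setminus A$ that is at least $s_i$. Each $t_i-s_i$ lies in $\{0,\dots,\lfloor x\rfloor-1\}$. These differences are distinct, since equality for $i<j$ would give the exchange $s_j-s_i=t_j-t_i$. Thus $m+1\le x$.

For the second claim we may assume $|A\setminus B|\ge\lfloor x\rfloor$. Delete $\lfloor x\rfloor$ bids of $A\setminus B$ from $A$ and apply the first claim. □

Let $\mathcal F$ be a family of subsets of $S$, each of total quantity at most $N$, with union $F$. Call $\mathcal F$ *regular* if it has the following two properties.

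**(R1)** For every $q$, some member of $\mathcal F$ contains all the bids of $F$ that have quantity $q$.

**(R2)** For every $Y\subseteq F$ and integer $c\ge0$ there is a set $P=P(Y,c)\subseteq Y$ with $Q(P)\le c$ such that:

* either $P=Y$, or $Q(P)+Q(b)>c$ for some $b\in Y$;
* $P$ and $A\cap Y$ are exchange-free for every $A\in\mathcal F$.

**Lemma 2** *Under Assumptions 1–3, the family $\{W(S,c):0\le c\le N\}$ is regular, with $P(Y,c)=W(Y,c)$. The family of undominated sets of total quantity at most $N$ is regular, with $P(Y,c)=I(Y,c)$.*

The next lemma passes from a bound on each member of a family to a bound on their union.

**Lemma 3** *Let $\mathcal F$ be regular and $x\ge1$. Suppose that all quantities in $Z\subseteq F$ lie in $(x/2,x]$, and that $|A\cap Z|\le2x$ for all $A\in\mathcal F$. Then for every integer $k\ge1$, at most $24x/k$ different quantities occur $k$ or more times in $Z$.*

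The last lemma supplies the prices for our lower bounds. For ranked bids $b_1,b_2,\dots$, write $[i]=\{b_1,\dots,b_i\}$.

**Lemma 4** *Let $S=[n]$ have quantities at most $\Delta$ and prices $\mathrm{val}(b_i)=1-\varepsilon_i$, where $\varepsilon_i=(\Delta+1)^{i-n-1}$. If $c$ is a subset sum of $[i]$, then the knapsack rule gives $W(S,c)\subseteq[i]$ and $Q(W(S,c))=c$. If in addition $c$ is not a subset sum of $[i-1]$, then $b_i\in W(S,c)$.*

**Proof**: A subset of $[i]$ with total quantity $c$ earns at least $c-\Delta\sum_{j\le i}\varepsilon_j>c-\varepsilon_{i+1}\ge c-1$. A set of smaller total quantity earns at most $c-1$. A feasible set containing a bid outside $[i]$ earns at most $c-\varepsilon_{i+1}$. This proves the first claim, and the second follows from it. □

## 4. EXPECTED NUMBER OF POTENTIAL WINNERS

We use the distributions of BGJ's Assumption 4, with independence made explicit. The constants $0<\beta\le1\le\gamma$ are fixed.

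**Assumption 5** *The bids $b_1,\dots,b_n$ of $S$, listed in rank order, have independent quantities in $\{1,\dots,\Delta\}$, where $\Delta\le N$. For all $i$ and all $1\le q\le\Delta$,*
$$\beta/\Delta\le\Pr(Q(b_i)=q)\le\gamma/\Delta.$$

Let $\mu=\min_i E\,Q(b_i)$, so that $\mu\ge\beta\Delta/2$. In the next theorem $o(1)$ refers to $\Delta\to\infty$, uniformly in $n$ and $N$.

**Theorem 2** *(a) Under Assumption 5,*
$$E\,|U(S,N)|\le\frac N\mu+\Big(\frac\gamma\beta+o(1)\Big)\frac{\ln^3\Delta}{\pi^2}.$$

*(b) If moreover the quantities are uniform and $n\ge N$, then the knapsack rule with the prices of Lemma 4 has*
$$E\,|G(S,N)|=(1+o(1))\Big(\frac{2N}{\Delta}+\frac{\ln^3\Delta}{\pi^2}\Big).$$

Part (a) bounds the expected number of potential winners of every rule satisfying Assumption 4. The prices may even be chosen after the quantities are seen, provided they agree with the ranking. For $\Delta=\Theta(N^\alpha)$ with $0<\alpha\le1$, the bound is $O(N^{1-\alpha}+\log^3N)$. For the greedy rule alone, BGJ have the smaller second term $O(\log N)$. Part (b) shows that their term does not extend to the knapsack rule.

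The upper bound combines a deterministic exchange with an estimate for random subset sums.

**Lemma 5** *Let $A$ be undominated, let $i\le j$, and let $x\ge0$ and $M\ge1$ be integers. Suppose that:*

* *some $D\subseteq[i]\setminus A$ has all its quantities at most $M$, and $Q(D)\ge Q(A\setminus[i])$;*
* *every integer in $[x,x+M)$ is a subset sum of $[j]\setminus[i]$.*

*Then $Q(A\setminus[j])<x+M$.*

**Proof**: Let $u=Q(A\setminus[i])$ and $t=Q(A\setminus[j])\le u$, and suppose $t\ge x+M$. Collect bids from $D$ until their total first exceeds $u-x-M$. The resulting set $D'$ satisfies $z:=u-Q(D')\in[x,x+M)$. Choose $H\subseteq[j]\setminus[i]$ with $Q(H)=z$, and put
$$A'=(A\cap[i])\cup D'\cup H.$$
Then $Q(A')=Q(A)$, and $A'\ne A$ because $t>0$.

We check that $Q(A'\cap[k])\ge Q(A\cap[k])$ for every $k$. For $k\le i$ this holds by inclusion, and for $k\ge j$ it holds because $A'\subseteq[j]$. For $i<k<j$, since $z<t$,
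$$Q(A'\cap[k])\ge Q(A\cap[i])+u-z>Q(A\cap[j]).$$
So $A'$ dominates $A$, a contradiction. □

Let $\kappa(x)$ be the expected number of independent uniform draws from $\{1,\dots,x\}$ needed until every integer in $[x,2x]$ is a subset sum of the draws. It is finite, since $2x$ draws equal to 1 suffice.

**Lemma 6** *As $x\to\infty$, $\kappa(x)\le(3/\pi^2+o(1))\ln^2x$.*

## 5. DISCUSSION OF THE ASSUMPTIONS

### 5.1 Unsold units

Theorem 1(a) is false under Assumptions 1 and 2 alone. Consider the rule that accepts only two-unit bids. It takes the earliest $\lfloor c/2\rfloor$ of them when $c$ is even and the latest $\lfloor c/2\rfloor$ when $c$ is odd, or all of them if there are fewer. Removing a winner together with its units preserves the parity of $c$, and both assumptions hold.

If $S$ consists of $N$ two-unit bids, then $W(S,N-1)$ and $W(S,N)$ are disjoint. Hence $|G(S,N)\setminus W(S,N)|\ge\lfloor(N-1)/2\rfloor$, although $\Delta=2$.

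### 5.2 Discarding bids

Under Assumptions 1 and 2, deleting the bids outside $G(S,N)$ changes no later outcome. With Assumption 3 as well, Theorem 1(a) therefore bounds the number of bids that must be stored beyond the current winners.

Under Assumption 4 alone, the owners of bids outside $U(S,N)$ can be told at once that they have lost. Such a rule may still consult losing bids when it chooses among the others. If it also satisfies Assumption 1, those bids can be deleted.

## 6. CONCLUSION AND FURTHER RESEARCH AREAS

For rules satisfying Assumptions 1–3 and bid sizes at most $\Delta$, where $2\le\Delta\le N$, the largest possible number of waiting bids has order $\Delta\log(2\min\{\Delta,N/\Delta\})$. For the knapsack rule with independent uniform sizes, we determined asymptotically the largest expected number of potential winners over all prices that agree with the ranking.

The constant in Theorem 1 has not been optimized, and we do not know whether the example in part (c) is extremal for part (a). The exact maximum of $|U(S,N)|$ is also open. It is less than $79N$ and at least $2N-1$. For the latter, rank $N-1$ one-unit bids first, followed by bids for $N,N-1,\dots,1$ units. The later bid for $q$ units forms an undominated set together with the first $N-q$ one-unit bids.

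## 7. APPENDIX

**PROOF of Lemma 2:** First suppose Assumptions 1–3 hold. Let $A=W(Z,c)$, $X\subseteq A$ and $X'\subseteq Z\setminus A$. Remove the winners outside $X$ by Assumption 2, the losers outside $X'$ by Assumption 1, and then unsold units by Assumption 3. This gives
$$W(X\cup X',c')=X\quad\text{whenever }Q(X)\le c'\le c-Q(A\setminus X).\tag{1}$$

Let $A=W(S,c_1)$ and $P=W(Y,c_2)$, where $Y\subseteq S$. Suppose that nonempty sets $X\subseteq(A\cap Y)\setminus P$ and $X'\subseteq P\setminus A$ have equal total quantity. By (1), applied to $A$ and to $P$, the set $W(X\cup X',Q(X))$ equals both $X$ and $X'$. This is impossible, so $P$ and $A\cap Y$ are exchange-free.

Taking $Y=S$ shows that any two members of the family are exchange-free. Their sets of bids of a given quantity are therefore nested, which gives (R1).

To finish (R2), let $Y\subseteq G(S,N)$ and $P=W(Y,c)$. Suppose some $b\in Y\setminus P$ has $Q(P)+Q(b)\le c$. Then (1) with $X=\emptyset$ gives $W(\{b\},Q(b))=\emptyset$. But $b$ belongs to some winner set, so (1) with $X=\{b\}$ gives $W(\{b\},Q(b))=\{b\}$. Hence no such $b$ exists.

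Now let $A$ be undominated. No nonempty subset of $A$ can be replaced by a set of the same total quantity whose bids lie in $S\setminus A$ and all rank higher. So the bids of quantity $q$ in $A$ form an initial segment of the bids of quantity $q$ in $S$, which gives (R1). For the same reason $I(Y,c)$ and $A\cap Y$ are exchange-free for every $Y\subseteq S$. The rest of (R2) follows from the definition of $I(Y,c)$. □

**PROOF of Lemma 3:** We use the theorem of Scherk (1955): if finite subsets $B,C$ of an abelian group both contain 0, and $0=0+0$ is the only representation of 0 in $B+C$, then $|B+C|\ge|B|+|C|-1$. By induction on $h$ it has the following consequence.

($*$) *If $D_1,\dots,D_h\subseteq\mathbb Z_p\setminus\{0\}$ and $\sum_i|D_i|\ge p$, then there are $d_i\in D_i\cup\{0\}$, not all zero, whose sum is zero.*

Here $p$ need not be prime. We combine ($*$) with the halving of a multiplicity class, a device also used by Bringmann (2024).

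Suppose that $\ell\ge1$ quantities occur at least $k$ times in $Z$. Let $Y\subseteq Z$ consist of exactly $k$ bids of each of them, and let $P=P(Y,\lfloor Q(Y)/2\rfloor)$. Then $P\ne Y$, so (R2) gives
$$Q(P)>Q(Y)/2-x>k\ell x/4-x.$$
Hence $|P|>k\ell/4-1$.

Since $Q(P)\le Q(Y)/2$, some quantity $p$ occurs at least $\lceil k/2\rceil$ times in $Y\setminus P$. By (R1), some $A\in\mathcal F$ contains every bid of quantity $p$ in $F$. The set $D=P\setminus A$ has no bid of quantity $p$, and
$$|D|>k\ell/4-1-2x.\tag{2}$$

Integers in $(x/2,x]$ differ by less than $p$. So different quantities in $D$ have different nonzero residues modulo $p$. Put $h=\lceil k/4\rceil$. For $i\le h$, let $D_i$ be the set of residues that occur at least $i$ times in $D$. No residue occurs more than $k$ times, so $\sum_i|D_i|\ge|D|/4$.

Suppose $\sum_i|D_i|\ge p$, and apply ($*$). A residue used $s$ times belongs to some $D_i$ with $i\ge s$, so the nonzero $d_i$ can be represented by distinct bids of $D$. There are at most $h$ of these bids, each of quantity less than $2p$. Their total is therefore $jp$ with
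$$1\le j\le2h-1\le\lceil k/2\rceil.$$
This is also the total of $j$ bids of quantity $p$ in $(A\cap Y)\setminus P$, contradicting (R2).

Thus $|D|\le4(p-1)\le4x-4$, and (2) gives $k\ell\le24x$. □

**PROOF of Theorem 1:** *Parts (a) and (b).* Let $\mathcal F$ be the corresponding family from Lemma 2. Let $P_0=W(S,N)$ in part (a) and $P_0=I(S,N)$ in part (b). We must bound the size of $Y_0=F\setminus P_0$, which we may assume is nonempty.

By the proof of Lemma 2, $P_0$ and $A$ are exchange-free for every $A\in\mathcal F$. Also $Q(P_0)>N-\Delta$. In part (b) this is immediate. In part (a) it follows from (R2), since $P_0=W(F,N)$ by Assumption 1. Lemma 1 now gives $|A\cap Y_0|\le2\Delta$ for all $A\in\mathcal F$.

Put $x_j=\Delta/2^j$. We construct sets $Y_0\supseteq Y_1\supseteq\cdots$ such that
$$\text{all quantities in }Y_j\text{ are at most }x_j,\qquad|A\cap Y_j|\le2x_j\ \text{ for all }A\in\mathcal F.\tag{3}$$

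Given $Y_j$, let $Z_j$ consist of its bids of quantity greater than $x_{j+1}$, and let $Y'=Y_j\setminus Z_j$. Stop if $Y'$ is empty, as it must be once $x_{j+1}<1$. Otherwise choose $A^*\in\mathcal F$ to maximize $c=Q(A^*\cap Y')$, and put
$$P_{j+1}=P(Y',c),\qquad Y_{j+1}=Y'\setminus P_{j+1}.$$

Since $Q(P_{j+1})\le Q(A^*\cap Y')$, the first part of Lemma 1 gives
$$|P_{j+1}|\le|A^*\cap Y'|+x_{j+1}\le5x_{j+1}.$$
If $Y_{j+1}$ is nonempty, then every $A\in\mathcal F$ satisfies $Q(A\cap Y')\le c\le Q(P_{j+1})+x_{j+1}$. The second part of Lemma 1 then gives (3) for $j+1$.

The sets $Z_j$ ($j\ge0$) and $P_j$ ($j\ge1$) partition $Y_0$, and $\sum_{j\ge1}|P_j|\le5\Delta$.

By (R1), all bids of a given quantity in $Z_j$ lie in one member of $\mathcal F$. So no quantity occurs in $Z_j$ more than $\min\{2x_j,2N/x_j\}\le2^{j+1}K$ times. At most $x_j$ different quantities occur at all. Applying Lemma 3 for $2\le k\le2^{j+1}K$ gives
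$$|Z_j|\le x_j+24x_j\ln(2^{j+1}K).$$
Finally, $\sum_{j\ge0}2^{-j}=2$ and $\sum_{j\ge0}(j+1)2^{-j}=4$, so
$$|Y_0|\le(7+96\ln2)\Delta+48\Delta\ln K\le48\Delta\ln(5K).$$

*Part (c).* Let $M=\lfloor N/\Delta\rfloor$. Rank first $M$ bids of quantity $\Delta$. Then, for $d=1,\dots,\Delta-1$ in turn, add $\min\{M,\lfloor(\Delta-1)/d\rfloor\}$ bids of quantity $\Delta-d$. Give this set $S'$ the prices of Lemma 4. Then $W(S',M\Delta)$ consists of the first $M$ bids.

Consider the $j$-th bid of quantity $\Delta-d$, and let $c=j(\Delta-d)\le M\Delta$. As $jd<\Delta$, we have $c>(j-1)\Delta$, so a representation of $c$ needs at least $j$ bids. The earlier bids all have quantity at least $\Delta-d$, and only $j-1$ of them have exactly this quantity. Hence any $j$ earlier bids total more than $c$. By Lemma 4, the bid belongs to $W(S',c)$.

If $N=M\Delta$, take $S=S'$. Otherwise add one bid for $N-M\Delta$ units, priced so high that it ranks first and wins whenever it fits. In both cases $G(S,N)=S$ and $W(S,N)=I(S,N)$. The losing bids correspond to the pairs $(j,d)$ of positive integers with $j\le M$ and $jd\le\Delta-1$. This gives the stated sum.

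For $j\le J:=\min\{M,\Delta-1\}$ we have $\lfloor(\Delta-1)/j\rfloor\ge\Delta/(2j)$. Since $J\ge1$ and $J+1\ge K$, the sum is at least $\frac\Delta2\max\{1,\ln K\}\ge\frac\Delta6\ln(5K)$. □

**PROOF of Lemma 6:** The count in Step 1 uses the profile that appears in the statistical mechanics of subset sum (Sasamoto, Toyoizumi and Nishimori 2001). The second moment argument there is that of Erdős and Rényi (1965).

Let $L=\ln x$ and $\phi(u)=1/(1+e^u)$. Let $H$ be the binary entropy in natural units, so that $H(\phi(u))=u\phi(u)+\ln(1+e^{-u})$. We have
$$\int_0^\infty u\phi(u)\,du=\int_0^\infty\ln(1+e^{-u})\,du=\frac{\pi^2}{12}.\tag{4}$$

Fix $a>3/\pi^2$. Any $\theta$ slightly larger than $6/(a\pi^2)$ satisfies $a\theta\pi^2/6>1$ and $a\theta^2\pi^2/12<1$. Approximating (4) by Riemann sums, fix such a $\theta$, numbers $\eta,\delta>0$ and an integer $J$ with
$$a\theta\eta\sum_{j=1}^JH(\phi(j\eta))>1,\qquad a\theta^2\eta\sum_{j=1}^Jj\eta\,\phi(j\eta)<1-2\delta.\tag{5}$$
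Implied constants below may depend on these choices. Put $g=\lfloor\theta\eta x/L\rfloor$ and $w=\lfloor\delta x\rfloor$. Each step uses fresh draws.

*Step 1: many distinct sums.* Take a batch of $\lceil aL^2\rceil$ draws. Let $n_j$ of them fall in the bin $((j-1)g,jg]$. With probability $1-o(1)$, we have $n_j=(1+o(1))a\theta\eta L$ for all $j\le J$. Condition on such an assignment of draws to bins.

Consider the subsets formed by choosing exactly $\lfloor\phi(j\eta)n_j\rfloor$ draws from bin $j$, for each $j\le J$. By Stirling's formula and (5), for large $x$ there are at least $x$ such subsets, and each has sum at most $(1-2\delta)x$.

The residues modulo $g$ of the draws in these bins are independent and uniform. Of two distinct nonempty subsets, one contains a draw that the other lacks, so their sums are independent and uniform modulo $g$. By Chebyshev's inequality, a given residue is missed by all our subsets with probability at most $g/x$. By Markov's inequality, more than half of the residues are missed with probability at most $2g/x=o(1)$.

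So with probability $1-o(1)$ the batch has a set $B\subseteq[0,(1-2\delta)x]$ of at least $g/2$ subset sums. Repeating with new batches until this happens takes $(a+o(1))L^2$ draws in expectation.

*Step 2: positive density.* Start with $C=\emptyset$. For each new draw $y\le w$, replace $C$ by $C\cup(B+y)$. While $|C|\le w/2$, such a draw adds at least $|B|/2$ elements in expectation. It never adds more than $|B|$, so it adds at least $|B|/4$ with probability at least $1/3$. After $O(w/g)=O(L)$ draws in expectation, $C$ is a set of more than $w/2$ subset sums, all in $[0,x-w]$.

*Step 3: an interval.* For an integer $z\in(x-w,x]$ we have $z-C\subseteq\{1,\dots,x\}$. Each new draw falls in $z-C$ with probability at least $\delta/3$, and then $z$ is a subset sum. By a union bound, all these $z$ are subset sums after $O(L)$ draws in expectation.

*Step 4: extension.* We now have $w$ consecutive subset sums ending at $x$. Each new draw in $(w/2,w]$ extends this interval to the right by more than $w/2$. It reaches $2x$ after $O(1)$ draws in expectation.

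Altogether $\kappa(x)\le(a+o(1))L^2$, and $a>3/\pi^2$ was arbitrary. □

**PROOF of Theorem 2:** Extend the sequence of bids indefinitely, giving each added bid an independent quantity distributed as $Q(b_n)$. A subset of $[n]$ can be dominated only by a subset of $[n]$. So $U(S,N)$ is contained in the corresponding set $U$ of the infinite sequence.

Let $m$ be the first index with $Q([m])>N$. Since $E\,Q([m])=\sum_i\Pr(m\ge i)\,E\,Q(b_i)$, we have
$$E\,m\le(N+\Delta)/\mu\le N/\mu+2/\beta.\tag{6}$$

*Part (a).* Independently *mark* each bid $b_i$, with probability $\beta/(\Delta\Pr(Q(b_i)=q))$ if its quantity is $q$. Stopping times refer to revealing the quantities and marks in rank order. Fix an integer $1\le x\le\Delta$. After any stopping time, the marked bids of quantity at most $x$ have independent uniform quantities in $\{1,\dots,x\}$, and the expected gap between them is $\Delta/(\beta x)$.

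Call an index $i$ a *$q$-cut* if $Q(A\setminus[i])<q$ for every undominated $A$ with $Q(A)\le N$. No bid of quantity $q$ that comes after a $q$-cut belongs to $U$. We construct stopping times $\sigma_q\ge m$ that are $q$-cuts. The event $\{m<i\le\sigma_q\}$ is then independent of $Q(b_i)$, and so
$$E\,|U\setminus[m]|\le\frac\gamma\Delta\sum_{q=1}^\Delta E(\sigma_q-m).\tag{7}$$

Let $\sigma_*$ be the first $j>m$ for which the subset sums of $[j]\setminus[m]$ include all integers in $[\Delta,2\Delta]$. Then $E(\sigma_*-m)\le\kappa(\Delta)/\beta$. If $Q(A)\le N$, the set $D=[m]\setminus A$ has $Q(D)>Q(A\setminus[m])$. By Lemma 5 with $x=M=\Delta$, the index $\sigma_*$ is a $2\Delta$-cut.

Fix an integer $r\ge4$. We define $\sigma_q$ for $q=\Delta,\dots,1$ in turn. Let $s=\sigma_{rq}$ if $rq\le\Delta$, and $s=\sigma_*$ otherwise. In either case $s$ is a $2rq$-cut. Put $M=\lceil q/r\rceil$ and $x=q-M$, and proceed in two phases.

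First, let $i$ be the first index at which the marked bids of quantity at most $M$ in $[i]\setminus[s]$ total at least $2rq$. By Wald's identity, the expected number of these bids is at most $(2rq+M)/(M/2)\le4r^2+2$. Hence $E(i-s)\le5r^3\Delta/(\beta q)$. For undominated $A$ with $Q(A)\le N$, let $D$ consist of those of these bids that are not in $A$. Since $s$ is a $2rq$-cut,
$$Q(D)\ge2rq-Q\big(A\cap([i]\setminus[s])\big)>Q(A\setminus[i]).$$

Second, let $\sigma_q$ be the first $j\ge i$ for which the subset sums of $[j]\setminus[i]$ include all integers in $[x,x+M)$. By Lemma 5, $\sigma_q$ is a $q$-cut. If $q=1$, then $x=0$, $M=1$ and $\sigma_q=i$. If $q\ge2$, then $1\le M\le x\le\Delta$, and $E(\sigma_q-i)\le\kappa(x)\Delta/(\beta x)$.

As $q\to\infty$, we have $q/x\to r/(r-1)$. So by Lemma 6 there is a constant $C_r$ such that for all $q\le\Delta$,
$$E(\sigma_q-s)\le\frac{\Delta}{\beta q}\big(a_r\ln^2q+C_r\big),\qquad a_r=\frac{3}{\pi^2}\cdot\frac r{r-2}.$$
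Adding these bounds along $q,rq,r^2q,\dots$ gives
$$
\begin{aligned}
E(\sigma_q-m)&\le\frac{\kappa(\Delta)}\beta+\frac\Delta{\beta q}\sum_{t\ge0}r^{-t}\big(a_r(\ln q+t\ln r)^2+C_r\big)\\
&=\frac{\kappa(\Delta)}\beta+\frac\Delta{\beta q}\Big(\frac{r\,a_r}{r-1}\ln^2q+O_r(1+\ln q)\Big).
\end{aligned}
$$
Substitute this in (7) and use $\sum_{q\le\Delta}(\ln^2q)/q=\frac13\ln^3\Delta+O(1)$. We obtain
$$E\,|U\setminus[m]|\le\frac\gamma\beta\Big(\frac{r^2}{(r-1)(r-2)}\cdot\frac{\ln^3\Delta}{\pi^2}+O_r(1+\ln^2\Delta)\Big).$$
Since $r$ can be arbitrarily large, this and (6) prove part (a).

*Part (b).* Here $\beta=\gamma=1$ and $\mu=(\Delta+1)/2$. The upper bound follows from part (a), since $G(S,N)\subseteq U(S,N)$.

For the lower bound, note that $m-1\le N\le n$. Lemma 4 with $c=Q([i])$ for $i<m$ shows that $[m-1]\subseteq G(S,N)$. Wald's identity gives $E(m-1)\ge N/\mu-1$. This suffices if $N/\Delta>\ln^4\Delta$, so assume $N/\Delta\le\ln^4\Delta$.

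Fix $\varepsilon\in(0,1)$, and consider an index $i$ with $\ln^5\Delta\le i\le\Delta/\ln\Delta$. All estimates below are uniform in such $i$. Put
$$y=\frac\Delta i,\qquad\Lambda=\ln y,\qquad x=(1-\varepsilon)^2\frac{3y\Lambda^2}{\pi^2},\qquad\lambda=\frac{\pi^2}{6(1-\varepsilon)y\Lambda}.$$
Then $\Lambda\to\infty$, $x\le\Delta$ and $y=o(x)$.

The number of subsets of $[i-1]$ with total quantity at most $x$ is at most $e^{\lambda x+T}$, where
$$T=\sum_{j<i}\ln\big(1+e^{-\lambda Q(b_j)}\big).$$
We have $\lambda x=(1-\varepsilon)\Lambda/2$. By (4), $E\,T\le\pi^2/(12\lambda y)=(1-\varepsilon)\Lambda/2$. The terms of $T$ are independent and lie in $[0,1]$, so $\operatorname{Var}T\le E\,T$. By Chebyshev's inequality, $\lambda x+T\le\Lambda$ with probability $1-o(1)$. In that event $[i-1]$ has at most $y$ subset sums in $[0,x]$.

By (6) and Markov's inequality, also $m<i$ with probability $1-o(1)$. Both events depend only on the first $i-1$ bids. If $Q(b_i)$ is not a subset sum of $[i-1]$, then Lemma 4 with $c=Q(b_i)\le N$ puts $b_i$ in $G(S,N)$. Therefore
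$$\Pr\big(b_i\in G(S,N)\setminus[m]\big)\ge(1-o(1))\frac{\lfloor x\rfloor-y}{\Delta}=(1-o(1))(1-\varepsilon)^2\,\frac{3\ln^2(\Delta/i)}{\pi^2\,i}.$$
Summing over $i$ gives
$$E\,|G(S,N)\setminus[m]|\ge(1-o(1))(1-\varepsilon)^2\,\frac{\ln^3\Delta}{\pi^2}.$$
Adding $E(m-1)$ and letting $\varepsilon\to0$ completes the proof. □

## 8. REFERENCES

ADOMAVICIUS, G. AND A. GUPTA. 2005. Toward Comprehensive Real-Time Bidder Support in Iterative Combinatorial Auctions. *Information Systems Research* **16** (2).

ADOMAVICIUS, G., A. GUPTA AND M. YANG. 2019. Designing Real-Time Feedback for Bidders in Homogeneous-Item Continuous Combinatorial Auctions. *MIS Quarterly* **43** (3).

BASSAMBOO, A., M. GUPTA AND S. JUNEJA. 2001. Efficient Winner Determination Techniques for Internet Multi-Unit Auctions. In *Towards the E-Society*, Chapter 30. Kluwer.

BEIER, R. AND B. VÖCKING. 2004. Probabilistic Analysis of Knapsack Core Algorithms. *SODA 2004*.

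BRINGMANN, K. 2024. Knapsack with Small Items in Near-Quadratic Time. *STOC 2024*. arXiv:2308.03075.

CHEN, L., J. LIAN, Y. MAO AND G. ZHANG. 2024. Faster Algorithms for Bounded Knapsack and Bounded Subset Sum via Fine-Grained Proximity Results. *SODA 2024*.

EISENBRAND, F. AND R. WEISMANTEL. 2020. Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma. *ACM Transactions on Algorithms* **16** (1).

ERDŐS, P. AND A. RÉNYI. 1965. Probabilistic Methods in Group Theory. *Journal d'Analyse Mathématique* **14**: 127-138.

JIN, C. 2024. 0-1 Knapsack in Nearly Quadratic Time. *STOC 2024*. arXiv:2308.04093.

POLAK, A., L. ROHWEDDER AND K. WĘGRZYCKI. 2021. Knapsack and Subset Sum with Small Items. *ICALP 2021*. arXiv:2105.04035.

SASAMOTO, T., T. TOYOIZUMI AND H. NISHIMORI. 2001. Statistical Mechanics of an NP-complete Problem: Subset Sum. arXiv:cond-mat/0106125.

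SCHERK, P. 1955. Distinct Elements in a Set of Sums. *American Mathematical Monthly* **62**: 46-47.
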